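# Exact minimization of piecewise linear convex functions with a gap in a nearly linear number of oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a convex piecewise linear function over a polyhedron in $\mathbb R^n$, given an oracle that returns a violated constraint or a supporting affine function. Suppose that the function bends only along $N$ unknown hyperplanes. Suppose also that each of these, and each constraint hyperplane, either contains a certain minimizer in the unit cube or misses it by at least $\gamma$. Given $N$ and $\gamma$, our randomized algorithm finds an exact minimizer with probability at least $0.99$. It makes $O(n\log(n/\gamma)+n\log\log N)$ oracle calls, and its number of operations on real numbers is polynomial in $n$, $\log N$ and $\log(1/\gamma)$. Neither bound depends on the slopes of the function. The number of calls is optimal up to a constant factor when $\gamma\le 1/n$ and $\log N$ is polynomial in $n$. If the hyperplanes have integer equations with normals bounded by $\Delta$, and there is an integer minimizer in $[-R,R]^n$, then $O(n\log(nR\Delta))$ calls suffice.

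## 1 Introduction

Chubanov [3, Section 3.3] gave a strongly polynomial algorithm that either solves a system $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, or shows that it has no binary solution. It rests on two observations. A binary variable that is known to be small is zero. Moreover, the progress made before deleting such a variable can be kept, so that all deletions together fit into the bound for one run of an approximate procedure. In this sense exactness costs nothing. We prove that the same holds for the number of oracle calls in convex piecewise linear optimization, under a corresponding assumption on the solution.

Let $f$ be a convex piecewise linear function on a polyhedron $P$. We call the hyperplanes along which $f$ may bend its *walls*. A point $z\in P$ *has gap* $\gamma$ if every wall and every constraint hyperplane either contains $z$ or is at distance at least $\gamma$ from it. For example, a binary solution of Chubanov's system has gap 1.

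Our algorithm knows $\gamma$ and a bound $N$ on the number of walls, but neither the walls nor the constraints. If $z\in P\cap[0,1]^n$ has gap $\gamma$, then with probability at least $0.99$ it finds $x\in P$ with $f(x)\le f(z)$, using

$$O(n\log(n/\gamma)+n\log\log N)$$

oracle calls. This is $O(n\log n)$ when the gap is inverse polynomial, even if there are exponentially many walls. A cutting plane method needs as many calls just to reach inverse polynomial accuracy [14]. Such accuracy is far from sufficient here, because the slopes of $f$ can differ by arbitrary factors.

Exact optimization with oracles goes back to Grötschel, Lovász and Schrijver [8] and Frank and Tardos [7]. Three later results are closest to ours.

- Jiang [10] minimizes any convex function with an integer minimizer in $[-R,R]^n$. He needs $O(n^2\log\log n/\log n+n\log R)$ calls in polynomial time, or $O(n\log(nR))$ calls in exponential time. When the walls and constraints have integer equations with normals bounded by $\Delta$, and function values are available, we need $O(n\log(nR\Delta))$ calls and polynomially many operations.
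- Dadush, Végh and Zambelli [4] solve linear programs with $O(n^2\log(n/\delta))$ calls, where $\delta$ is a condition number. Given a lower bound on $\delta$, we find a primal optimum with $O(n\log(n/\delta))$ calls, also for piecewise linear objectives.
- Ene and Nguyen [6] minimize submodular functions with $O(n\log n)$ subgradients by running a cutting plane method without restarts. Their argument uses the combinatorics of base polytopes. We obtain their bound on the number of evaluations, though not their running time, as the special case with walls $x_i=x_j$.

Strongly polynomial algorithms for explicit linear programs have recently been announced (see [15]). They do not settle the oracle problem, for which some dependence on $\gamma$ is unavoidable (Section 4.1).

Our algorithm maintains a polytope containing $z$ and cuts it until it becomes thin in the direction returned by the oracle. If that direction is the normal of a constraint, the constraint is tight at $z$, as in [3] and [4]. The difficulty arises with a subgradient, which is an arbitrary real vector and reveals no wall. We show that supporting functions at a random point and at a nearby point almost agree at $z$. Their difference is an approximate equation for $z$ that is far more accurate than what was known before. The accuracy improves superlinearly, and after $O(\log\log N)$ levels the equations become exact.

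We measure progress by the volumes of neighborhoods of the polytope at doubly exponentially decreasing radii. This device comes from the work of Liu, Paes Leme and Schneider [12] on contextual pricing. Linearizations are also treated as equations in local superlinear methods for nonsmooth problems, such as [2].

Section 2 develops the algorithm and counts its oracle calls. Section 3 bounds the running time and gives applications. Section 4 contains the lower bound.

## 2 Algorithm for problems with a gap

Let $n\ge2$, $N\ge2$ and $0<\gamma\le1$. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$.

The polyhedron $P$ is defined by finitely many inequalities $h(x)\le0$. The functions $h$ are affine and non-constant, and we call them *constraints*. The function $f:P\to\mathbb R$ is convex. A hyperplane *crosses* a segment if it strictly separates its ends. We assume that there are at most $N$ hyperplanes, the *walls*, such that $f$ is affine on every segment in $P$ that no wall crosses.

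For a query $y\notin P$ the oracle returns a constraint $h$ with $h(y)>0$. For $y\in P$ it returns an affine function $\varphi$ with $\varphi\le f$ on $P$ and $\varphi(y)=f(y)$. An *operation* is an arithmetic operation, a comparison, a square root, or the choice of a uniform random number in $[0,1]$.

Fix a point $z\in P\cap[0,1]^n$ with gap $\gamma$. A query $y$ is *successful* if $y\in P$ and $f(y)\le f(z)$. The algorithm returns its best feasible query, so we analyze it only up to the first successful one. Until then, the gradient $g$ of every answer $\varphi$ to a query $y$ satisfies

$$0<f(y)-f(z)\le g^T(y-z).\tag{1}$$

Let $D$ be the least power of two with $D\ge10^6n\lceil\log_2N\rceil/\gamma$. Put

$$\omega_1=D^{-4},\qquad r_\ell=\omega_{\ell+1}=\omega_\ell^{20}\quad(\ell\ge1).$$

Let $L$ be the least index with $\omega_L\le1/(N+1)$. Then $L\le\log_2D$. We use the inequality $n/\gamma\le10^{-6}\omega_\ell^{-1/4}$ without further comment.

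### 2.1 Basic procedure

We maintain an affine subspace $H$ and a polytope $K\subseteq H\cap[-1,2]^n$ such that

$$z\in H\cap(z+r_L\mathbb B)\subseteq K.\tag{2}$$

Both sets only shrink. The *potentials* are the $n$-dimensional volumes

$$V_\ell=\operatorname{vol}(K+r_\ell\mathbb B),\qquad (r_\ell/n)^n\le V_\ell\le5^n.\tag{3}$$

Let $k=\dim H$. Whenever $K$ changes, we compute an ellipsoid $E=\{c+B\xi:\xi\in\mathbb R^k,\ \|\xi\|\le1\}$ with

$$E\subseteq K\subseteq c+2n^2(E-c).\tag{4}$$

Write $\Sigma=BB^T$, $|g|=\|B^Tg\|$ and $\|B\xi\|_E=\|\xi\|$. Then $|g^Te|\le|g|\,\|e\|_E$ for $e$ parallel to $H$. The function $g^Tx$ ranges on $K$ over an interval of length between $2|g|$ and $4n^2|g|$. The letter $\zeta$ always denotes a fresh uniform random point of $[-1/n,1/n]^k$.

We need to measure how much of $|g|$ comes from the axes of $E$ shorter than $r_\ell$. Define $\Pi_\ell=\Sigma(\Sigma+r_\ell^2I)^{-1}$ and the seminorm

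$$|g|_\ell=(r_\ell^2\,g^T\Pi_\ell g)^{1/2}=\min_p\,(r_\ell^2\|p\|^2+|g-p|^2)^{1/2}.\tag{5}$$

Diagonalizing $\Sigma$ verifies the second equality and shows that the minimum is attained at $p=\Pi_\ell g$. Therefore

$$|g|_\ell\le\min\{|g|,\ r_\ell\|g\|\},\qquad r_\ell\|\Pi_\ell g\|\le|g|_\ell,\qquad|g-\Pi_\ell g|\le|g|_\ell.\tag{6}$$

We have $r_\ell^2\Pi_\ell\preceq\Sigma$ and $\Pi_\ell\preceq I$. So, if $|g|_\ell>0$, the vector $d_\ell(g)=r_\ell^2\Pi_\ell g/|g|_\ell$ satisfies

$$g^Td_\ell(g)=|g|_\ell,\qquad\|d_\ell(g)\|\le r_\ell,\qquad\|d_\ell(g)\|_E\le1.\tag{7}$$

All queries will lie in $H$, so (1) gives $|g|>0$ for every returned subgradient. The *level* of such a $g$ is the largest $\ell\in\{1,\dots,L\}$ with $|g|_\ell\ge\omega_\ell|g|$, or 0 if there is none. For $0\le\ell\le L$,

$$\text{if } g \text{ has level at most }\ell,\text{ then }|g|_{\ell+1}\le\omega_{\ell+1}|g|.\tag{8}$$

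For $\ell<L$ this holds by definition. For $\ell=L$ we may assume that $g$ is parallel to $H$. Then (2) and (4) give $r_L\|g\|\le2n^2|g|$, and (8) follows from (6).

A subgradient of level 0 will yield an ordinary cut. A subgradient of level $\ell\ge1$ is passed to the *basic procedure*, which aims at one of two results:

(i) a reduction of $V_{\ell+1}$ to at most $\omega_\ell$ times its value;

(ii) an equation that holds at $z$ but not on all of $H$.

Volume reductions will follow from a standard fact.

**Lemma 2.1** *Let an affine function range over an interval of length $w>0$ on a convex body in $\mathbb R^n$. The points at which its value lies in a given interval of length $\eta w$ make up at most a fraction $n\eta$ of the volume.*

**Proof.** Let the gradient have norm one, and let $A$ be the largest area of a section orthogonal to it. The cones over this section, with apexes at a minimizer and a maximizer of the function, have total volume $Aw/n$. The slab has volume at most $A\eta w$. ∎

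We now draw the consequences of the gap. Call $x$ *regular* if it is an interior point of $P\cap H$ in the space $H$ and lies on no wall other than those containing $H$. Near such a point, $f$ agrees on $H$ with an affine function $\varphi_x$. Every answer of the oracle at $x$ restricts to $\varphi_x$ on $H$. Let $g_x$ be its gradient within $H$, and define the *defect*

$$\tau(x)=f(z)-\varphi_x(z)\ge0.$$

A random point with a density on $H$ is almost surely either regular or outside $P$. This covers all our queries and their images under fixed homotheties centered at $z$. We ignore the exceptional events of probability zero.

**Lemma 2.2** *Let $x$ and $x'$ be regular, and let $x\in[z',x']$ for some $z'\in H$ with $\|z'-z\|<\gamma$. Then $\tau(x)\le\tau(x')$. If $z'=z$, then $\gamma\|g_{x'}-g_x\|\le\tau(x')-\tau(x)$.*

**Proof.** Turn the ray from $z'$ slightly, so that $[x,x']$ meets the distinct traces of walls on $H$ one at a time. This does not change $\varphi_x$ or $\varphi_{x'}$.

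At a crossing, convexity implies that the affine function changes by $\lambda\sigma$. Here $\lambda\ge0$, and $\sigma$ is the signed distance in $H$ from the trace, with $\sigma(z')<0$. If the wall contains $z$, the defect does not change. Otherwise the wall misses the open ball of radius $\gamma$ about $z$. Then $\sigma(z)\le-\gamma$, and the defect grows by at least $\lambda\gamma$.

For $z'=z$ only the second case occurs, and the gradient changes by a vector of length $\lambda$. Summing over the crossings proves both claims. ∎

Let $y$ be regular, with $g_y$ of level $\ell\ge1$. Put

$$\omega=\omega_\ell,\qquad\varepsilon=\omega^{16},\qquad y^\pm=z+(1\pm\varepsilon)(y-z).$$

Let $\theta=\omega^6$ if $\ell<L$, and $\theta=0$ if $\ell=L$. We call $y$ *safe* if

$$y^+\in P\quad\text{and}\quad\tau(y^+)-\tau(y^-)\le\theta|g_y|.$$

This condition concerns one line only, but it controls a whole ball.

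**Lemma 2.3** *Let $y$ be safe, and let $y'\in H$ satisfy $\|y'-y\|<\varepsilon\gamma/2$. Then every constraint violated by $y'$ vanishes at $z$. If $y'$ is regular, then $|\varphi_{y'}(z)-\varphi_y(z)|\le\theta|g_y|$.*

**Proof.** We have $y=(y^++\varepsilon z)/(1+\varepsilon)$. If a constraint $h$ with gradient $a$ does not vanish at $z$, then $h(z)\le-\gamma\|a\|$. Hence $h(y)\le-\varepsilon\gamma\|a\|/2$ and $h(y')<0$.

Let $e=y'-y$. The points $z'=z-\frac{1-\varepsilon}{\varepsilon}e$ and $z''=z+\frac{1+\varepsilon}{\varepsilon}e$ are at distance less than $\gamma$ from $z$. Also $y^-\in[z',y']$ and $y'\in[z'',y^+]$. By Lemma 2.2, both $\tau(y')$ and $\tau(y)$ lie in $[\tau(y^-),\tau(y^+)]$. ∎

The next lemma says that a random query is likely to be safe. For $\ell<L$ its proof does not use the number of walls.

**Lemma 2.4** *Fix $\ell\in\{1,\dots,L\}$ and let $\omega=\omega_\ell$. Let $y=\bar y+\alpha B\zeta$ with fixed $\bar y\in H$ and $\alpha\ge\omega$. Suppose that $\|y-z\|_E\le1/\omega$ for every value of $\zeta$. Call a point $x$ bad if it is regular, $f(x)>f(z)$, $g_x$ has level $\ell$, and $x$ is not safe. Then $y$ is bad with probability at most $6\omega^2$.*

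**Proof.** Consider the points

$$y_j=z+(1+4\varepsilon j)(y-z),\qquad0\le j<\omega^{-10}.$$

The segments $[y_j^-,y_j^+]$ are disjoint, and $\|y_j-z\|_E\le2/\omega$. We claim that at most $5\omega^{-8}$ of the $y_j$ are bad.

Let $\ell=L$. The segment of a bad point is crossed by a wall, or else the ray leaves $P$ on it. So there are at most $N+1\le1/\omega$ bad points.

Let $\ell<L$. Let $y_m$ be the last bad point, and put $G=|g_{y_m}|$. Since $f(y_m)>f(z)$,

$$\tau(y_m)\le g_{y_m}^T(y_m-z)\le2G/\omega.$$

For $j<m$, Lemma 2.2 gives $\|g_{y_j}-g_{y_m}\|\le2G/(\omega\gamma)$. By (6),

$$|g_{y_j}|\ge|g_{y_j}|_\ell\ge\omega G-2r_\ell G/(\omega\gamma)\ge\omega G/2.$$

The segment of $y_j$ lies in $[z,y_m]\subseteq P$. If $y_j$ is bad, the defect therefore grows along it by more than $\omega^7G/2$. The defect is nonnegative and nondecreasing along the ray, so there are at most $4\omega^{-8}$ such $j$. This proves the claim.

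Passing from $y$ to $y_j$ dilates the cube of values of $\zeta$, and moves each of its points by at most $4\varepsilon j/(\alpha\omega)\le4\omega^4$. In each coordinate the total variation distance is at most $4n\omega^4$. So the distance between the laws of $y$ and $y_j$ is at most $4n^2\omega^4\le\omega^2$. Averaging over $j$, we find that $y$ is bad with probability at most $5\omega^2+\omega^2$. ∎

### 2.2 Formal description and analysis of the basic procedure

The procedure steps from $y$ against the subgradient, along short axes of $E$. The step is long enough to force a change of the subgradient, yet short enough for Lemma 2.3. If the new subgradient has a higher level, it is treated first, by a recursive call.

To *impose* an equation means to intersect $H$ and $K$ with its solution set, abandon all active calls of the procedure, and return to the main algorithm. The symbols $c,B,\Sigma,\Pi_\ell$ and the levels refer to the current ellipsoid.

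**Procedure 2.1** BASIC PROCEDURE

**Input:** A query $y\in P$ and its answer $\varphi$, whose gradient $g$ has level $\ell\ge1$.

1. Set $\omega:=\omega_\ell$, $s:=r_{\ell+1}$, $\Sigma^\circ:=\Sigma$ and $u:=y-4\omega^{-2}d_\ell(g)$.
2. If $\Sigma^\circ\not\preceq\omega^{-4}(\Sigma+s^2I)$, return.
3. Query $y':=c+\Pi_{\ell+1}(u-c)+r_\ell B\zeta$.
4. If the answer is a constraint $h$, impose $h=0$. Otherwise denote it by $\varphi'$ and its gradient by $g'$.
5. If $\ell=L$, impose $\varphi'=\varphi$.
6. If $g'$ has level greater than $\ell$, call the BASIC PROCEDURE for $(y',\varphi')$ and then go to Step 2.
7. Set $p:=\Pi_{\ell+1}(g'-g)$ and $\psi(x):=\varphi'(c)-\varphi(c)+p^T(x-c)$. Intersect $K$ with the slab $\{x:|\psi(x)|\le2\omega^2|p|\}$ and return.

**Remark.** A recursive call shrinks $K$ and may leave $u$ far from $K$ in the new norm. Step 3 repairs this by a very small move. Step 2 tests whether the repair will work. When the test fails, result (i) has already been achieved.

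**Lemma 2.5** *Suppose that (2) holds and that the procedure is called with $\|y-z\|_E\le1/\omega_\ell$. Suppose also that this call and all nested calls start from safe points, and that no query is successful. Then:*

*(a) in Step 3, $\|y'-z\|_E\le1/\omega_{\ell+1}$ for every value of $\zeta$;*

*(b) property (2) is preserved, and every imposed equation lowers $\dim H$;*

*(c) if the call returns, then $\ell<L$ and $V_{\ell+1}$ is at most $\omega_\ell$ times its value at the start of the call.*

**Proof.** By downward induction on $\ell$, we may assume that nested calls preserve (2); part (a) supplies their hypothesis. We mark objects at the start of the call by $\circ$. Since $E\subseteq K^\circ$, (4) gives

$$|\cdot|\le2n^2|\cdot|^\circ,\qquad\|\cdot\|_{E^\circ}\le2n^2\|\cdot\|_E.\tag{9}$$

Put $G=|g|^\circ$. By the definition of level and by (8), $|g|^\circ_\ell\ge\omega G$ and $|g|^\circ_{\ell+1}\le\omega^{20}G$.

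*Step 2.* If the call returns here, some vector $q$ satisfies $(|q|^2+s^2\|q\|^2)^{1/2}<\omega^2|q|^\circ$. The range of $q^Tx$ on $K+s\mathbb B$ then has length at most $4n^2|q|+2s\|q\|\le6n^2\omega^2|q|^\circ$. Its range on $K^\circ$ has length at least $2|q|^\circ$. Lemma 2.1 gives $V_{\ell+1}\le3n^3\omega^2V^\circ_{\ell+1}\le\omega V^\circ_{\ell+1}$.

*Step 3.* Let $e=u-c$, $e_1=\Pi_{\ell+1}e$ and $e_2=e-e_1$. By (7),

$$\|e\|_{E^\circ}\le\omega^{-1}+4\omega^{-2}+4n^2\le5\omega^{-2}.$$

The test in Step 2 therefore gives $e^T(\Sigma+s^2I)^{-1}e\le25\omega^{-8}$. In an eigenbasis of $\Sigma$ one sees that this quadratic form dominates both $\|e_1\|_E^2$ and $\|e_2\|^2/s^2$. Together with (9), this yields

$$\|e_1\|_E\le5\omega^{-4},\qquad\|e_2\|\le s\omega^{-5},\qquad\|e_2\|_{E^\circ}\le\omega^{-5}.$$

Hence $\|y'-z\|_E\le6\omega^{-4}$, which proves (a). Furthermore,

$$y'-y=-4\omega^{-2}d^\circ_\ell(g)-e_2+r_\ell B\zeta.\tag{10}$$

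Since $\|B\zeta\|\le2\sqrt n$, we get $\|y'-y\|\le5\omega^{18}<\varepsilon\gamma/2$. So Lemma 2.3 applies to $y'$.

*Steps 4 and 5.* In Step 4 we have $h(z)=0<h(y')$, as required for (b).

Suppose now that $y'\in P$, and let $v=g'-g$. Splitting $g$ into $\Pi^\circ_{\ell+1}g$ and the remainder, we obtain from (6) that

$$|g^Te_2|\le2\omega^{-5}|g|^\circ_{\ell+1}\le2\omega^{15}G.$$

Then (7), (9) and (10) give

$$g^T(y'-z)\le(\omega^{-1}-4\omega^{-1}+2\omega^{15}+2n^2\omega^{20})G\le-2G/\omega.$$

By (1), $g'^T(y'-z)>0$. Thus $v^T(y'-z)\ge2G/\omega$, and

$$|v|\ge\omega^3G/3.\tag{11}$$

In particular, $\varphi'-\varphi$ is not constant on $H$. If $\ell=L$, it vanishes at $z$ by Lemma 2.3. The first test in Step 2 always passes, so a call with $\ell=L$ ends by imposing an equation.

*Step 7.* Here $g'$ has level at most $\ell$. By (5) and (9), $|g|_{\ell+1}\le2n^2\omega^{20}G$. By (8) and (9), $|g'|_{\ell+1}\le\omega^{20}(2n^2G+|v|)$. With (11) we obtain $|v|_{\ell+1}\le\omega^{16}|v|$. Now (6) gives

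$$|v-p|\le\omega^{16}|v|,\qquad|p|\ge|v|/2,\qquad s\|p\|\le\omega^2|p|.$$

By Lemma 2.3 and (11),

$$|\psi(z)|\le|\varphi'(z)-\varphi(z)|+2n^2|v-p|\le(3\omega^3+2n^2\omega^{16})|v|\le\omega^2|p|.$$

So the slab contains $z+s\mathbb B$. This preserves (2), because $s\ge r_L$.

After the update, $|\psi|\le3\omega^2|p|$ on $K+s\mathbb B$. Before it, the range of $\psi$ on $K$ had length at least $2|p|$. By Lemma 2.1, $V_{\ell+1}$ is multiplied by at most $3n\omega^2\le\omega$. ∎

### 2.3 Main algorithm

Call $x_0$ a *central point* if every closed halfspace containing it contains at least a quarter of the volume of $K+r_1\mathbb B$. Such a point belongs to $K+r_1\mathbb B$. Section 3.1 explains how to find one with failure probability at most $D^{-8}$.

**Algorithm 2.1** MAIN ALGORITHM

**Input:** $n$, $N$, $\gamma$ and the oracle.

**Output:** The best feasible query, or a report that no query was feasible.

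Set $H:=\mathbb R^n$ and $K:=[-1,2]^n$. Repeat the steps below. Stop as soon as $T=1100\,n\log_2D$ queries have been made in total, or a subgradient $g$ with $|g|=0$ has been returned.

1. If $H$ is a point, query it and stop.
2. Find a central point $x_0$ and a point $y_0\in K$ with $\|y_0-x_0\|\le2r_1$. Query $y:=y_0+\omega_1B\zeta$.
3. If the answer is a constraint $h$ with gradient $a$, and $|a|\le\omega_1\|a\|$, impose $h=0$. If instead $|a|>\omega_1\|a\|$, cut with $p=a$.
4. If the answer is a supporting function $\varphi$ whose gradient $g$ has level 0, cut with $p=\Pi_1g$. If the level is positive, call the BASIC PROCEDURE for $(y,\varphi)$.

To *cut with* $p$ means to intersect $K$ with $\{x:p^T(x-x_0)\le11n^2\omega_1|p|\}$.

**Lemma 2.6** *Suppose that (2) holds, $x_0$ is central and $y$ is not successful. An equation imposed in Step 3 holds at $z$ and lowers $\dim H$. A cut preserves (2) and multiplies $V_1$ by at most $4/5$.*

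**Proof.** We have $\|y-z\|_E\le5n^2$. If $|a|\le\omega_1\|a\|$, then

$$0\le-h(z)<a^T(y-z)\le5n^2\omega_1\|a\|<\gamma\|a\|.$$

The gap forces $h(z)=0$, while $h(y)>0$.

We claim that the vector $p$ of any cut satisfies $|p|>0$ and

$$r_1\|p\|\le2\omega_1|p|,\qquad p^T(z-x_0)\le10n^2\omega_1|p|.\tag{12}$$

For $p=a$ this follows from $|a|>\omega_1\|a\|$ and

$$a^T(z-x_0)<a^T(y-x_0)\le\omega_1|a|+2r_1\|a\|.$$

For $p=\Pi_1g$, (6) and (8) bound both $r_1\|p\|$ and $|g-p|$ by $\omega_1|g|$. So $|p|\ge|g|/2$. By (1),

$$p^T(z-x_0)\le g^T(y-y_0)+(g-p)^T(y_0-z)+p^T(y_0-x_0)\le(4n^2+3)\omega_1|g|.$$

This proves (12).

By (12), the new inequality holds on $z+r_1\mathbb B$, and the new set $K+r_1\mathbb B$ satisfies $p^T(x-x_0)\le12n^2\omega_1|p|$. At most $3/4$ of the old volume has $p^T(x-x_0)\le0$. By Lemma 2.1, the remaining slab holds a fraction of at most $6n^3\omega_1\le1/20$. ∎

**Theorem 2.1** *The main algorithm makes $O(n\log(n/\gamma)+n\log\log N)$ oracle calls. For every $z\in P\cap[0,1]^n$ with gap $\gamma$, it returns with probability at least $0.99$ a point $x\in P$ with $f(x)\le f(z)$.*

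**Proof.** The first statement follows from the choice of $T$.

Say that an *error* occurs if, before any successful query, a point $x_0$ is not central or the basic procedure is called at a point that is not safe. Lemmas 2.5 and 2.6 apply until the first error or success.

Condition on the past. A query of the main algorithm satisfies the hypothesis of Lemma 2.4 for every level. A query made by a call of level $\ell$ satisfies it for every higher level, by Lemma 2.5(a) and because $r_\ell=\omega_{\ell+1}$. These are the only levels at which the query can start a new call. Since $T\le D^2$, the probability of an error is at most

$$T\Big(D^{-8}+\sum_{\ell\ge1}6\omega_\ell^2\Big)\le8D^{-6}<0.01.$$

Suppose that there is neither an error nor a success. By (2) and (1), the algorithm stops neither at a single point nor at a subgradient with $|g|=0$. So it makes $T$ queries. We count them in a second way.

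At most $n$ equations are imposed. By (3) and Lemma 2.6, the number of cuts is at most

$$n\log_{5/4}(5n/r_1)\le252\,n\log_2D.$$

Nested calls of the basic procedure have strictly increasing levels, so calls of the same level do not overlap in time. Since $r_{\ell+1}=\omega_\ell^{400}$, it follows from (3) and Lemma 2.5(c) that at most $401n$ calls of each level return. Each imposed equation abandons at most $L$ calls, and at most $L$ calls are active at the end. Altogether there are at most $403nL$ calls.

Every query yields a cut or an equation in the main algorithm, or starts a call, or is the last query of a call. Therefore the number of queries is at most

$$252\,n\log_2D+n+806\,nL<T,$$

a contradiction. ∎

## 3 Polynomial algorithm

### 3.1 Running time

The polytope $K$ is described by $O(T)$ inequalities. By (2) it contains a ball of radius $r_L$ relative to $H$, and $\log(1/r_L)=O(\log D+\log N)$.

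The shallow cut ellipsoid method [8, Section 4.6], run in orthonormal coordinates on $H$, finds an ellipsoid satisfying (4). It needs a number of operations polynomial in $n$, $T$ and $\log(1/r_L)$. The ellipsoid method also computes nearly closest points of $K$. This provides $y_0$, as well as a weak membership oracle for $K+r_1\mathbb B$.

By Grünbaum's theorem [9], every halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Bertsimas and Vempala [1] show that the centroid can be replaced by an average of polynomially many nearly uniform samples, with a slightly smaller constant. The samples can be generated by a random walk from the weak membership oracle [5]. Since $c+r_1\mathbb B\subseteq K+r_1\mathbb B\subseteq[-2,3]^n$, we find a central point with failure probability at most $D^{-8}$ in polynomially many operations.

The remaining steps are linear algebra. We stop the algorithm if a subroutine exceeds its time bound or $H$ becomes empty. This cannot happen while (2) holds and no error has occurred. We have proved the following.

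**Theorem 3.1** *The guarantees of Theorem 2.1 can be achieved with a number of operations polynomial in $n$, $\log N$ and $\log(1/\gamma)$.*

### 3.2 Problems with real data

Associate the vector $(a,\beta)$ with each wall or constraint hyperplane $a^Tx+\beta=0$. Let $\mathcal M$ consist of these vectors and $(\mathbf 0,1)$. Following [4], let $0<\delta\le1$ be such that each $m\in\mathcal M$ is at distance 0 or at least $\delta\|m\|$ from the span of any subset of $\mathcal M$.

**Corollary 3.1** *If $\delta$ is given and $f$ attains its minimum on $P$, then a minimizer can be found with probability at least $0.99$, using $O(n\log(n/\delta))$ oracle calls and a number of operations polynomial in $n$ and $\log(1/\delta)$.*

**Proof.** Consider the arrangement of walls and constraint hyperplanes. Since $f$ is affine on each of its closed faces in $P$, some minimal face consists of minimizers. Let $z$ be the point of least norm in that face.

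Then $(z,1)$ lies in the span of $\mathcal M$, and the members of $\mathcal M$ orthogonal to it span a hyperplane of that space. Every other member $m$ therefore satisfies $|m^T(z,1)|\ge\delta\|m\|\,\|(z,1)\|$. It follows that $z$ has gap $\delta$. Taking $m=(\mathbf 0,1)$ gives $\|z\|\le1/\delta$.

Mapping $[-1/\delta,1/\delta]^n$ onto the unit cube gives gap $\delta^2/2$. Distinct hyperplanes correspond to unit vectors at distance at least $\delta$, so we can take $N=\lceil3/\delta\rceil^{n+1}$. Apply Theorem 3.1. ∎

For linear objectives this saves a factor of $n$ in oracle calls over [4]. The algorithm of [4] has other advantages: it also finds dual solutions and needs no bound on $\delta$.

### 3.3 Problems having an integer solution

Let $R$ and $\Delta$ be given positive integers. An affine function has *height* $\Delta$ if its coefficients are integers and its gradient lies in $[-\Delta,\Delta]^n$.

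**Corollary 3.2** *Let every wall be the zero set of a function of height $\Delta$. Let $P$ be defined by constraints of height $\Delta$ and by arbitrary real linear equations. There is an algorithm with $O(n\log(nR\Delta))$ oracle calls, and a number of operations polynomial in $n$ and $\log(R\Delta)$, that has the following property. If $S=P\cap\mathbb Z^n\cap[-R,R]^n$ is nonempty, then with probability at least $0.99$ it finds $x\in P$ with $f(x)\le\min_Sf$.*

**Proof.** Add the constraints of the box and discard the walls that miss it. At most $(2\Delta+1)^n(2nR\Delta+1)$ walls remain. Each equation is a pair of constraints that vanish on $S$. After the box is mapped onto the unit cube, every point of $S$ has gap $1/(2R\Delta\sqrt n)$. Apply Theorem 3.1 to a best point of $S$. ∎

For $f=0$ and $P=\{x:Ax=b,\ \mathbf 0\le x\le\mathbf 1\}$ this is a randomized form of Chubanov's alternative. In general there may be exponentially many inequalities and walls.

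For example, let $f(x)=\min\{c^Ty:Ay\ge b-x\}$ be finite on $P$, where $A$ is totally unimodular, $b$ is integer and $c$ is real. The edges of the dual polyhedron are parallel to vectors in $\{0,\pm1\}^n$, so the walls have height 1. The same is true for any nonnegative combination of such functions.

A second application concerns polytopes whose vertices are arbitrary real vectors.

**Corollary 3.3** *Let $C\subset\mathbb R^n$ be a polytope given by an oracle that maximizes linear functions. Suppose that its edges are parallel to integer vectors in $[-\Delta,\Delta]^n$. Suppose also that it can be described by inequalities with integer normals in $[-R,R]^n$ and real right-hand sides. For any $w\in\mathbb R^n$, we can decide whether $w\in C$, and find a separating hyperplane if not, with error probability at most $0.01$. This takes $O(n\log(nR\Delta))$ calls and a number of operations polynomial in $n$ and $\log(R\Delta)$.*

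**Proof.** Let $f(x)=\max_{v\in C}(v-w)^Tx$ on $P=[-R,R]^n$. As walls we take the hyperplanes through the origin orthogonal to edges of $C$. If $w\in C$, then $f\ge0$. Otherwise $f$ is negative at the integer normal of a violated inequality. Corollary 3.2 then finds $x$ with $f(x)<0$, and this $x$ separates $w$ from $C$. ∎

For polytopes with totally unimodular constraint matrices, and for intersections of two polymatroids, we have $R=\Delta=1$. So $O(n\log n)$ calls suffice, whatever the right-hand sides are.

**Corollary 3.4** *A real-valued $L^\natural$-convex function on $\{0,\dots,R\}^n$ can be minimized with probability at least $0.99$, using $O(n^2\log(nR))$ evaluations and a number of operations polynomial in $n$ and $\log R$.*

**Proof.** The $O(n^2R)$ hyperplanes $x_i=t$ and $x_i-x_j=t$, with integer $|t|\le R$, triangulate $[0,R]^n$. The piecewise linear interpolation on this triangulation is convex [13, Chapter 7]. Evaluating the $n+1$ vertices of a simplex containing a query gives a supporting function. By Corollary 3.2 we find a minimizer $x$ of the interpolation. The best vertex of a simplex containing $x$ is an integer minimizer. ∎

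The scaling algorithm of Kolmogorov and Shioura [11] uses $O(n\log(R+1))$ submodular minimizations. Even with [6], this gives a bound at least cubic in $n$. The case $R=1$ of Corollary 3.4 is the evaluation bound of [6].

## 4 Remarks

### 4.1 A lower bound

The following is the usual bisection argument (compare [14]), adapted to our oracle.

**Proposition 4.1** *Let $\gamma=2^{-t}$ for an integer $t\ge1$. Suppose that an algorithm finds a point of $P$ with probability at least $1/2$ whenever $P\cap[0,1]^n$ contains a point with gap $\gamma$. Then it makes at least $nt/4-1$ oracle calls in the worst case.*

**Proof.** Give each coordinate of $z$ exactly $t$ independent uniform binary digits. Let $z_{ij}$ be $z_i$ truncated to $j$ digits. Define $P$ by the pairs of inequalities

$$z_{ij}\le x_i\le z_{ij}+2^{-j}-\gamma\qquad(1\le i\le n,\ 1\le j\le t).$$

Then $P=\{z\}$, and $z$ has gap $\gamma$. The oracle returns the first violated inequality in lexicographic order of $(i,j)$. We also let it reveal all digits up to that position.

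A query that satisfies the next $m$ pairs determines the next $m$ unknown digits. This happens with probability at most $2^{-m}$, so a query reveals at most two new digits in expectation. Count the output as one more query. Success requires all $nt$ digits to be revealed. By Markov's inequality, $Q$ calls succeed with probability at most $2(Q+1)/(nt)$. ∎

Thus Theorem 2.1 is optimal up to a constant factor when $\gamma\le1/n$ and $\log N$ is polynomial in $n$. The same holds for Corollary 3.2 when $R\ge n\Delta$. For $R=\Delta=1$ that corollary is within a factor $O(\log n)$ of the lower bound.

### 4.2 Limitations

The algorithm is randomized and needs bounds on $\gamma$ and $N$. We have counted operations on real numbers and have not analyzed the sizes of intermediate numbers. We have also made no attempt to reduce the degree of the polynomial in Theorem 3.1. Finally, we do not know whether the term $n\log\log N$ is necessary.

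## References

[1] Bertsimas, D., and Vempala, S. 2004. Solving convex programs by random walks. *Journal of the ACM* **51**, 540-556.

[2] Charisopoulos, V., and Davis, D. 2024. A superlinearly convergent subgradient method for sharp semismooth problems. *Mathematics of Operations Research* **49**.

[3] Chubanov, S. 2013. A polynomial projection algorithm for linear programming. Preprint, University of Siegen.

[4] Dadush, D., Végh, L.A., and Zambelli, G. 2026. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820. Preliminary version in *Proceedings of SODA 2022*.

[5] Dyer, M., Frieze, A., and Kannan, R. 1991. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* **38**, 1-17.

[6] Ene, A., and Nguyen, H.L. 2026. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

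[7] Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7**, 49-65.

[8] Grötschel, M., Lovász, L., and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[9] Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* **10**, 1257-1261.

[10] Jiang, H. 2023. Minimizing convex functions with rational minimizers. *Journal of the ACM* **70**. arXiv:2007.01445.

[11] Kolmogorov, V., and Shioura, A. 2009. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* **6**, 378-393.

[12] Liu, A., Paes Leme, R., and Schneider, J. 2021. Optimal contextual pricing and extensions. *Proceedings of SODA 2021*.

[13] Murota, K. 2003. *Discrete Convex Analysis*. SIAM.

[14] Nemirovski, A.S., and Yudin, D.B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

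[15] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. 2026. arXiv:2612.15390.
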